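# Robust conditional Weibull-type estimation: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the kernel minimum density power divergence estimator of a conditional Weibull-tail coefficient, due to Goegebeur, Guillou and Rietsch. We give a short, self-contained proof that its estimating equation has consistent solutions and that these are asymptotically normal. All our hypotheses are used in the original proof. They are a second-order tail condition, a Hölder covariate density, a bounded kernel with bounded support, control of the local oscillation of specified excess moments, and rate conditions on the bandwidth and the threshold. The argument treats the rescaled log-excesses as a perturbed exponential sample. It also dispenses with one original rate condition, which limits the local number of exceedances to $o(\ln^2 n)$.

**Keywords** Weibull-type distribution · Tail coefficient · Density power divergence · Exponential representation

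## 1 Introduction

Tail estimates rest on a small part of the data, so a few outliers can change them considerably. One remedy is to replace maximum likelihood by the minimum density power divergence (MDPD) criterion of Basu et al. (1998), which gives little weight to observations that are unlikely under the fitted model. For Pareto-type tails, this has been done by Kim and Lee (2008) and Dierckx et al. (2013), among others.

Here we are concerned with Weibull-type tails, that is, with survival functions

$$\bar F(y)=e^{-y^{1/\theta}\ell_F(y)},\qquad y>0,$$

where $\theta>0$ and $\ell_F$ is slowly varying at infinity. Estimators of $\theta$ can be found in Girard (2004) and Diebolt et al. (2008), and Huber-type robust ones in Gong and Ling (2018). For the setting with covariates, see de Wet et al. (2016) and Gardes and Girard (2016).

Goegebeur et al. (2015), hereafter GGR, introduced a local MDPD estimator of $\theta$ in the presence of a random covariate. Their main result, Theorem 3, is its asymptotic normality, and theirs is the only proof of it that we know. That proof expands a three-parameter family of excess moments to second order and establishes a multivariate central limit theorem for their empirical versions. It then differentiates the criterion three times, using recursions for incomplete Gamma functions, with the bound on the third derivative left to the reader. A further limit theorem, for the kernel estimator of the survival function, is imported from de Wet et al.

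We avoid these steps by means of three observations.

- After the log-excesses are rescaled, the estimating function is a smooth perturbation of the one for an exponential scale parameter. A single Taylor inequality then gives existence, consistency and linearization.
- The oscillation condition of GGR controls a Laplace transform, so the local law of the rescaled excesses converges weakly to the exponential law. Slope and variance can be read off from this limit.
- The estimating function is exactly centred under the fitted model. Coupling the true excess with the model excess therefore gives the bias in one line.

We work under the assumptions of GGR, with the range of moments in their oscillation condition made explicit, and with one rate condition fewer. We also restore a factor $1/f(x)$, where $f$ is the covariate density, that is missing from the variance in their statement.

Several ingredients are borrowed. Representing a Weibull-type variable through an exponential one is standard (Girard 2004; Diebolt et al. 2008). Comparing exceedances with an ideal sample by coupling is the theme of Bobbia et al. (2019). The exponential MDPD equation goes back to Basu et al. (1998), and its constants also appear in the tail index work of Ghosh (2014). Locating a root by a change of sign is the argument of Cramér (1946). The kernel computation that opens the proof of Lemma 2 is the one used by GGR.

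Section 2 describes the estimator and states the results, and Sect. 3 contains some closing comments. All proofs are given in the Appendix.

## 2 Construction and asymptotic properties

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)\in\mathbb R^p\times\mathbb R_+$, where $X$ has density $f$. The conditional survival and quantile functions of $Y$ are denoted by $\bar F(\cdot\,;x)$ and $Q(\cdot\,;x)$. Fix a tuning parameter $\alpha\ge0$ and a point $x$ with $f(x)>0$. In terms of quantiles, the Weibull-type model at $x$ reads

$$V(y):=Q(1-e^{-y};x)=y^{\theta_0}\ell(y),\qquad y>0,\tag{1}$$

with $\ell$ slowly varying. The target is $\theta_0=\theta_0(x)>0$.

Let $K$ be a kernel, and let $h=h_n\to0$ and $u_n\to\infty$ be non-random bandwidths and thresholds. Put

$$c_n:=-\ln\bar F(u_n;x),\qquad k_n:=nh^p\bar F(u_n;x),\qquad w_i:=K\Big(\frac{x-X_i}{h}\Big)\mathbb 1_{\{Y_i>u_n\}}.$$

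Note that $c_n\to\infty$. This quantity is estimated by

$$\widehat c_n:=-\ln\frac{\sum_{i=1}^n w_i}{\sum_{i=1}^nK((x-X_i)/h)}.$$

The relative excesses $Y_i/u_n$ are fitted with the density

$$g(z;c,\theta):=\frac c\theta\, z^{1/\theta-1}e^{-c(z^{1/\theta}-1)},\qquad z>1.$$

With $g=g(\cdot\,;\widehat c_n,\theta)$, the MDPD estimating equation of GGR is

$$\sum_{i=1}^n w_i\left\{\int_1^\infty g^\alpha(z)\,\partial_\theta g(z)\,dz-\big(g^{\alpha-1}\partial_\theta g\big)\Big(\frac{Y_i}{u_n}\Big)\right\}=0.\tag{2}$$

For $\alpha=0$ this is the local likelihood equation. We use the following conditions.

**Assumption $(\mathcal R)$** There are $\rho\le0$ and a function $b$, tending to $0$ at infinity, such that as $y\to\infty$, uniformly in $a\ge1$,

$$\ln\frac{\ell(ay)}{\ell(y)}=b(y)(1+o(1))\int_1^a t^{\rho-1}\,dt .$$

**Assumption $(\mathcal F)$** The density $f$ is Hölder continuous with some exponent $\eta_f>0$.

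**Assumption $(\mathcal K)$** The kernel $K$ is a bounded probability density whose support $\Omega$ lies in the unit ball.

The last condition involves the excess moments

$$m_n(s,\beta,r;x'):=\mathbb E\left[e^{-sc_n[(Y/u_n)^{1/\theta_0}-1]}\Big(\frac Y{u_n}\Big)^{\beta}\Big(\ln\frac Y{u_n}\Big)_+^r\mathbb 1_{\{Y>u_n\}}\,\Big|\,X=x'\right].$$

As in the proof of Lemma 2 of GGR, $c_n$ and $\theta_0$ keep their values at $x$ when $x'$ varies. Set $\beta_0:=\alpha(1/\theta_0-1)$.

**Assumption $(\mathcal M)$** For some $\bar\alpha,\xi,R>0$, the set $\mathcal B:=\{(s,\beta,r):0\le s\le\bar\alpha,\ |\beta-s/\theta_0|\le\xi,\ 0\le r\le R\}$ satisfies

$$\Phi_n:=\sup_{(s,\beta,r)\in\mathcal B}\ \sup_{z\in\Omega}\left|\frac{m_n(s,\beta,r;x-hz)}{m_n(s,\beta,r;x)}-1\right|\to0,$$

and $\mathcal B$ contains

$$(\alpha,\beta_0,1),\qquad(\alpha,\beta_0+1/\theta_0,1),\qquad\text{and, if }\alpha=0,\text{ also }(0,3/\theta_0,3).\tag{3}$$

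These are the conditions of GGR, except that $\rho=0$ is allowed and that (3) is written out. GGR leave $\bar\alpha,\xi,R$ unspecified, but their proof applies $(\mathcal M)$ at every triple in (3), and at others as well. The first two triples are terms of the estimating equation, and the third enters their check of Lyapunov's condition. Some such requirement is unavoidable, as an example at the end of the Appendix shows.

We write $b_n:=b(c_n)$ and $d_n:=h^{\eta_f}+\Phi_n$. The letter $E$ denotes a standard exponential variable, and $C$ a constant that may change from line to line. The analysis is based on the rescaled log-excesses

$$T_i:=\frac{c_n}{\theta_0}\Big(\ln\frac{Y_i}{u_n}\Big)_+ .$$

We first describe their law at the point $x$.

**Lemma 1** *Assume (1) and $(\mathcal R)$. For large $n$, the law of $T_1$ given $X_1=x$ and $Y_1>u_n$ is that of*

$$T_n^*=T_n^\circ+b_nU_n,\qquad T_n^\circ:=c_n\ln(1+E/c_n),$$

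*where $0\le U_n\le2E/\theta_0$ and $U_n\to E/\theta_0$ almost surely. In particular, $T_n^\circ$ and $T_n^*$ lie in $[0,2E]$ and tend to $E$.*

To pass from $x$ to the window around it, define for a function $\phi$ on $[0,\infty)$ and $j=1,2$

$$\widehat\nu_n(\phi):=\frac1{k_n}\sum_{i=1}^nw_i\phi(T_i),\qquad \nu_{n,j}(\phi):=\frac n{k_n}\mathbb E\big[w_1^j\phi(T_1)\big],\qquad\kappa_j:=f(x)\int K^j .$$

By independence,

$$\mathbb E\,\widehat\nu_n(\phi)=\nu_{n,1}(\phi),\qquad k_n\operatorname{Var}\widehat\nu_n(\phi)=\nu_{n,2}(\phi^2)-\frac{k_n}n\,\nu_{n,1}(\phi)^2.\tag{4}$$

On the scale of the $T_i$, the moments in $(\mathcal M)$ correspond to the functions

$$\varphi_n^{s,\beta,r}(t):=t^r\exp\big\{\beta\theta_0t/c_n-sc_n(e^{t/c_n}-1)\big\}.$$

We also need an envelope: let $B_n(t):=1$ if $\alpha>0$, and $B_n(t):=(1+t)^3e^{3t/c_n}$ if $\alpha=0$.

**Lemma 2** *Assume (1), $(\mathcal R)$, $(\mathcal F)$, $(\mathcal K)$ and $(\mathcal M)$, and let $j\in\{1,2\}$.*

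*(i) If $\varphi_n=\varphi_n^{s,\beta,r}$ with $(s,\beta,r)\in\mathcal B$ fixed, then*

$$\nu_{n,j}(\varphi_n)=\kappa_j\,\mathbb E\varphi_n(T_n^*)+O(d_n)\longrightarrow\kappa_j\,\mathbb E(E^re^{-sE}).$$

*(ii) We have $\nu_{n,j}(B_n)=O(1)$. If continuous functions $\phi_n$ converge locally uniformly to $\phi$, and $|\phi_n|^{3/2}\le CB_n$, then $\nu_{n,j}(\phi_n)\to\kappa_j\,\mathbb E\phi(E)$.*

The following crude bound is all that we need about $\widehat c_n$.

**Corollary 1** *If, in addition, $k_n\to\infty$, then $\widehat c_n-c_n=O_{\mathbb P}(d_n+k_n^{-1/2})$.*

Next we rewrite (2). For $t\ge0$ and $\gamma=(\epsilon,\delta)\in[0,\infty)^2$, let $v_\epsilon(t):=\int_0^te^{\epsilon y}dy$. Let $q_\epsilon(t):=e^{\epsilon t-v_\epsilon(t)}$, which is the density with survival function $e^{-v_\epsilon}$. Define

$$H_\gamma(t):=(1+\epsilon t-te^{\epsilon t})\,e^{\alpha(\epsilon-\delta)t-\alpha v_\epsilon(t)},\qquad \mu_\gamma:=\int_0^\infty H_\gamma(t)q_\epsilon(t)\,dt,\qquad\psi_\gamma:=H_\gamma-\mu_\gamma.$$

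For $\gamma=(1/c,\theta/c)$, the substitution $z=e^{\delta t}$ gives

$$g(z;c,\theta)=\delta^{-1}e^{(\epsilon-\delta)t-v_\epsilon(t)},\qquad-\theta\,\partial_\theta\ln g(z;c,\theta)=1+\epsilon t-te^{\epsilon t},\qquad g(z;c,\theta)\,dz=q_\epsilon(t)\,dt.$$

The term in braces in (2) is thus $\theta^{-1}\delta^{-\alpha}\psi_\gamma(t)$, evaluated at $c=\widehat c_n$ and $t=\delta^{-1}\ln(Y_i/u_n)$. Hence (2) is equivalent to

$$\Psi_n(\theta):=\frac1{k_n}\sum_{i=1}^nw_i\psi_\gamma(aT_i)=0,\qquad a=\frac{\widehat c_n\theta_0}{c_n\theta},\quad\gamma=\Big(\frac1{\widehat c_n},\frac\theta{\widehat c_n}\Big).\tag{5}$$

Write $\gamma_n:=(1/c_n,\theta_0/c_n)$ and $\psi_n:=\psi_{\gamma_n}$. Since $T_n^\circ$ has density $q_{1/c_n}$,

$$\mathbb E\psi_n(T_n^\circ)=0.\tag{6}$$

At $\gamma=(0,0)$ we obtain the estimating function of the exponential scale model,

$$\psi(t):=(1-t)e^{-\alpha t}-\frac\alpha{(1+\alpha)^2}.$$

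**Lemma 3** *The functions $\psi_n$ and $\psi_n'$ converge locally uniformly to $\psi$ and $\psi'$. For large $n$ and all $t\ge0$, $a\in[\frac12,2]$ and $\gamma\in[0,\frac3{2c_n}]\times[0,\frac12]$,*

$$|\psi_n(t)|^3+|t\psi_n'(t)|^2\le CB_n(t),\qquad|\psi_n'(t)|\le Ce^{t/4},\tag{7}$$

$$\big|\psi_\gamma(at)-\psi_n(t)-(a-1)t\psi_n'(t)\big|\le CB_n(t)\big\{\|\gamma-\gamma_n\|+(a-1)^2\big\}.\tag{8}$$

We can now state the two results, which correspond to Theorems 1 and 3 of GGR.

**Theorem 1** *Assume (1), $(\mathcal R)$, $(\mathcal F)$, $(\mathcal K)$ and $(\mathcal M)$. Let $f(x)>0$, $h\to0$, $u_n\to\infty$ and $k_n\to\infty$. Then there are estimators $\widehat\theta_n$ that solve (2) with probability tending to $1$ and satisfy $\widehat\theta_n\xrightarrow{\mathbb P}\theta_0$.*

**Theorem 2** *Under the assumptions of Theorem 1, suppose also that*

$$\sqrt{k_n}\,b(c_n)\to\lambda\in\mathbb R,\qquad\sqrt{k_n}\,h^{\eta_f}\to0,\qquad\sqrt{k_n}\,\Phi_n\to0.$$

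*Then every consistent sequence $\widehat\theta_n$ that solves (2) with probability tending to $1$ satisfies*

$$\sqrt{k_n}\,(\widehat\theta_n-\theta_0)\rightsquigarrow N\Big(\lambda,\ \frac{\theta_0^2\|K\|_2^2}{f(x)}\,\sigma_\alpha^2\Big),$$

*where*

$$\sigma_\alpha^2:=\frac{(1+\alpha)^2\,(1+4\alpha+9\alpha^2+14\alpha^3+13\alpha^4+8\alpha^5+4\alpha^6)}{(1+\alpha^2)^2(1+2\alpha)^3}.$$

The variance displayed in Theorem 3 of GGR lacks the factor $1/f(x)$, although that factor is present in their Theorem 2, from which it is derived. The two formulas agree when $f(x)=1$, as in their simulations.

GGR also require that $\sqrt{k_n}/c_n^{(1+\alpha-\varepsilon)\wedge1}\to0$ for some small $\varepsilon>0$. Since $c_n\le\ln n$ eventually, this forces $k_n=o(\ln^2n)$. It also forces $\lambda=0$ whenever $b(y)=O(1/y)$. Theorem 2 does not need this condition. For instance, if $Y$ is strictly Weibull and independent of $X$, then $b=0$ and $\Phi_n=0$, and $k_n$ may grow like a small power of $n$.

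## 3 Conclusion and future work

On the right scale, the local MDPD estimator behaves like an M-estimator of an exponential scale parameter. This explains the form of its limit. The variance factor $\sigma_\alpha^2$ is that of the exponential model. The mean is free of $\alpha$ because, to first order, the slowly varying part of the tail multiplies the excess by $1+b_n/\theta_0$, which amounts to replacing $\theta_0$ by $\theta_0+b_n$.

Like those of GGR, our results concern a fixed point $x$ and non-random $h$ and $u_n$. Uniformity in $x$ and data-driven thresholds are natural next questions. The estimator is unchanged, so we refer to GGR for its finite sample behavior.

## Appendix

### Proof of Lemma 1

By the definition of the quantile function, $V(y)>u_n$ if and only if $y>c_n$. Letting $a\downarrow1$ in $(\mathcal R)$ shows that $V$ is right-continuous at all large $y$. Hence $V(c_n)=u_n$ for large $n$.

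The variable $V(E)$ has the law of $Y$ given $X=x$. By lack of memory, conditioning further on $Y>u_n$ gives the law of $V(c_n+E)$. Applying $(\mathcal R)$ with $y=c_n$ and $a=1+E/c_n$, we get

$$T_n^*:=\frac{c_n}{\theta_0}\ln\frac{V(c_n+E)}{V(c_n)}=T_n^\circ+b_n\,\frac{1+o(1)}{\theta_0}\int_0^E(1+y/c_n)^{\rho-1}dy,$$

where $o(1)$ is uniform in $E$. The integral lies in $[0,E]$ and tends to $E$, and the same is true of $T_n^\circ$. Finally, $T_n^*\ge0$ because $V$ is non-decreasing, and $b_n\to0$. □

### Proof of Lemma 2

(i) We have $\mathbb E[\varphi_n(T_1)\mathbb 1_{\{Y_1>u_n\}}\mid X_1=x']=(c_n/\theta_0)^r\,m_n(s,\beta,r;x')$. At $x'=x$ this equals $\bar F(u_n;x)\,\mathbb E\varphi_n(T_n^*)$, by Lemma 1. Conditioning on $X_1=x-hz$ therefore gives

$$\nu_{n,j}(\varphi_n)=\mathbb E\varphi_n(T_n^*)\int_\Omega K^j(z)f(x-hz)\frac{m_n(s,\beta,r;x-hz)}{m_n(s,\beta,r;x)}\,dz.$$

The integral is $\kappa_j+O(d_n)$ by $(\mathcal F)$, $(\mathcal K)$ and $(\mathcal M)$. For large $n$ we have $\varphi_n(T_n^*)\le(2E)^re^{E/2}$, so $\mathbb E\varphi_n(T_n^*)\to\mathbb E(E^re^{-sE})$ by dominated convergence.

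(ii) If $\alpha>0$, then $B_n=\varphi_n^{0,0,0}$. If $\alpha=0$, then $B_n\le4(\varphi_n^{0,3/\theta_0,0}+\varphi_n^{0,3/\theta_0,3})$. In both cases (i) and (3) give $\nu_{n,j}(B_n)=O(1)$.

By (i), $\nu_{n,j}(1)\to\kappa_j$. Let $\tilde T_n$ have law $\nu_{n,j}/\nu_{n,j}(1)$, and put $W_n:=c_n(e^{\tilde T_n/c_n}-1)$. For $0<s\le\min(\bar\alpha,\xi\theta_0)$ the triple $(s,0,0)$ lies in $\mathcal B$, so (i) yields

$$\mathbb Ee^{-sW_n}\to\frac1{1+s}.$$

Any vague subsequential limit of the laws of $W_n$ thus has Laplace transform $1/(1+s)$ on an interval, and by analyticity for all $s>0$. A finite measure on $[0,\infty)$ is determined by its Laplace transform (Feller 1971, Sect. XIII.1), so Helly's selection theorem gives $W_n\rightsquigarrow E$.

It follows that $\tilde T_n=c_n\ln(1+W_n/c_n)\rightsquigarrow E$, and then that $\phi_n(\tilde T_n)\rightsquigarrow\phi(E)$. The variables $\phi_n(\tilde T_n)$ are bounded in $L^{3/2}$, hence uniformly integrable, so their means converge. □

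### Proof of Corollary 1

Let $\widehat f_n:=(nh^p)^{-1}\sum_iK((x-X_i)/h)$, so that $e^{c_n-\widehat c_n}=\widehat\nu_n(1)/\widehat f_n$. By (4) and Lemma 2(i), $\widehat\nu_n(1)$ has mean $f(x)+O(d_n)$ and variance $O(1/k_n)$. By $(\mathcal F)$ and $(\mathcal K)$, $\widehat f_n$ has mean $f(x)+O(h^{\eta_f})$ and variance $O(1/(nh^p))=O(1/k_n)$. Apply Chebyshev's inequality and take logarithms. □

### Proof of Lemma 3

We show that (7) holds and that, in the stated range,

$$\|\nabla_\gamma\psi_\gamma(at)\|+t^2|\psi_n''(at)|\le CB_n(t).\tag{9}$$

Then (8) follows by applying the mean value theorem in $\gamma$ to $\psi_\gamma(at)-\psi_n(at)$, and Taylor's formula in $a$ to $\psi_n(at)$.

*First case: $\alpha>0$.* Let $\gamma\in[0,\frac12]^2$ and write $v=v_\epsilon(t)$. Then

$$t\le v,\qquad e^{\epsilon t}=1+\epsilon v,\qquad0\le\partial_\epsilon v\le tv,\qquad(\epsilon-\delta)t\le v/2.$$

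Each of $H_\gamma$, $H_\gamma'$, $H_\gamma''$, $\partial_\epsilon H_\gamma$ and $\partial_\delta H_\gamma$ is a polynomial in $\epsilon,\delta,t,e^{\epsilon t},\partial_\epsilon v$, multiplied by $e^{\alpha(\epsilon-\delta)t-\alpha v}$. Each is therefore dominated by a fixed polynomial in $v$ times $e^{-\alpha v/2}$. So all five are uniformly bounded, even after multiplication by $(1+t)^2$.

Likewise, $q_\epsilon+|\partial_\epsilon q_\epsilon|\le C(1+v)^2e^{-v/2}\le Ce^{-t/4}$. Differentiation under the integral sign shows that $\mu_\gamma$ and its gradient are bounded. This gives (7) and (9).

*Second case: $\alpha=0$.* Here $H_\gamma q_\epsilon=(tq_\epsilon)'$, so $\mu_\gamma=0$ and $\psi_\gamma(t)=1+\epsilon t-te^{\epsilon t}$. For $\epsilon\le\frac12$, direct differentiation gives

$$|\psi_\gamma(t)|\le(1+t)e^{\epsilon t},\qquad|\partial_\epsilon\psi_\gamma(t)|\le(1+t)^2e^{\epsilon t},$$

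$$\max\{|\psi_\gamma'(t)|,|\psi_\gamma''(t)|\}\le(1+\epsilon t)e^{\epsilon t}\le2e^{3\epsilon t/2}.$$

These bounds imply (7) and (9), since $a\le2$, $\epsilon\le3/(2c_n)$, and $\epsilon=1/c_n$ for $\psi_n$.

In both cases $\psi_\gamma(t)$ and $\psi_\gamma'(t)$ are jointly continuous in $(t,\gamma)$. As $\gamma_n\to0$, the locally uniform convergence follows. □

### Proof of Theorem 1

All the constants come from the integral

$$I(s):=\int_0^\infty(1-t)^2e^{-(1+s)t}dt=\frac{1+s^2}{(1+s)^3}.$$

Put $J:=I(\alpha)>0$. Then

$$\mathbb E\psi(E)=0,\qquad\mathbb E[E\psi'(E)]=-J,\qquad\mathbb E\psi^2(E)=I(2\alpha)-\frac{\alpha^2}{(1+\alpha)^4},\tag{10}$$

where the second identity is an integration by parts.

Let $S_n:=\widehat\nu_n(\psi_n)$ and $D_n:=\widehat\nu_n(t\mapsto t\psi_n'(t))$. By (4), (7) and Lemma 2(ii), their variances are $O(1/k_n)$ and their means converge. With (10), and Markov's inequality for the last statement, we obtain

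$$S_n\xrightarrow{\mathbb P}0,\qquad D_n\xrightarrow{\mathbb P}-\kappa_1J,\qquad\widehat\nu_n(B_n)=O_{\mathbb P}(1).$$

Set $\zeta_n:=\widehat c_n/c_n-1$, which is $o_{\mathbb P}(1)$ by Corollary 1, and $\Delta:=\theta/\theta_0-1$. Suppose that $|\zeta_n|\le\frac14$ and $|\Delta|\le\frac14$. For large $n$, the quantities $a=(1+\zeta_n)/(1+\Delta)$ and $\gamma$ in (5) then lie in the range of Lemma 3, and

$$|a-1+\Delta|+(a-1)^2\le C(\Delta^2+|\zeta_n|),\qquad\|\gamma-\gamma_n\|\le C(|\Delta|+|\zeta_n|)/c_n.$$

Integrating (8) against $\widehat\nu_n$ gives

$$\big|\Psi_n(\theta)-S_n-\kappa_1J\Delta\big|\le o_{\mathbb P}(1)\,|\Delta|+O_{\mathbb P}(1)\,(\Delta^2+|\zeta_n|),\tag{11}$$

where the random factors do not depend on $\theta$.

Choose a deterministic sequence $\tau_n\downarrow0$ so slowly that $|S_n|+|\zeta_n|=o_{\mathbb P}(\tau_n)$. By (11),

$$\tau_n^{-1}\,\Psi_n\big(\theta_0(1\pm\tau_n)\big)\xrightarrow{\mathbb P}\pm\kappa_1J.$$

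With probability tending to $1$, the continuous function $\Psi_n$ therefore has a zero in $[\theta_0(1-\tau_n),\theta_0(1+\tau_n)]$. Take $\widehat\theta_n$ to be the smallest such zero, and define it arbitrarily if there is none. □

### Proof of Theorem 2

Since $\sqrt{k_n}\,d_n\to0$, Corollary 1 gives $\sqrt{k_n}\,\zeta_n=O_{\mathbb P}(1/c_n)=o_{\mathbb P}(1)$. Evaluating (11) at the consistent root $\widehat\theta_n$, we find

$$\big(\kappa_1J+o_{\mathbb P}(1)\big)\sqrt{k_n}\,(\widehat\theta_n-\theta_0)=-\theta_0\sqrt{k_n}\,S_n+o_{\mathbb P}(1).\tag{12}$$

It remains to find the limit of the single sum $\sqrt{k_n}\,S_n$.

We begin with its mean. By definition,

$$\psi_n=\varphi_n^{\alpha,\beta_0,0}+c_n^{-1}\varphi_n^{\alpha,\beta_0,1}-\varphi_n^{\alpha,\beta_0+1/\theta_0,1}-\mu_{\gamma_n}\varphi_n^{0,0,0}.$$

The coefficients are bounded, and the four triples lie in $\mathcal B$ by (3). Lemma 2(i) thus gives $\mathbb ES_n=\kappa_1\mathbb E\psi_n(T_n^*)+O(d_n)$. By (6) and Lemma 1,

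$$\mathbb E\psi_n(T_n^*)=b_n\,\mathbb E\left[U_n\int_0^1\psi_n'(T_n^\circ+yb_nU_n)\,dy\right]=b_n\Big(-\frac J{\theta_0}+o(1)\Big).$$

The last step is dominated convergence together with (10). Indeed, the argument of $\psi_n'$ lies in $[0,2E]$, so by (7) the variable in brackets is bounded by $CEe^{E/2}$, and it tends to $E\psi'(E)/\theta_0$. Hence $\sqrt{k_n}\,\mathbb ES_n\to-\lambda\kappa_1J/\theta_0$.

Next, (4), (7), Lemma 2(ii) and $k_n/n\to0$ give $k_n\operatorname{Var}S_n\to\kappa_2\mathbb E\psi^2(E)>0$. Moreover,

$$\sum_{i=1}^n\mathbb E\big|k_n^{-1/2}w_i\psi_n(T_i)\big|^3\le k_n^{-1/2}\,\|K\|_\infty\,\nu_{n,2}(|\psi_n|^3)=O(k_n^{-1/2}),$$

and centring the terms multiplies this bound by at most $8$. Lyapunov's theorem (Billingsley 1995, Sect. 27) states that row sums of independent centred variables are asymptotically normal if their variances have a positive limit and the sums of third absolute moments tend to $0$. Therefore

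$$\sqrt{k_n}\,S_n\rightsquigarrow N\big(-\lambda\kappa_1J/\theta_0,\ \kappa_2\mathbb E\psi^2(E)\big).$$

By (12) and Slutsky's lemma, $\sqrt{k_n}(\widehat\theta_n-\theta_0)$ is asymptotically normal with mean $\lambda$ and variance $\theta_0^2\kappa_2\mathbb E\psi^2(E)/(\kappa_1J)^2$. Finally, $\kappa_2/\kappa_1^2=\|K\|_2^2/f(x)$, and (10) gives

$$\frac{\mathbb E\psi^2(E)}{J^2}=\frac{(1+\alpha)^2\big[(1+4\alpha^2)(1+\alpha)^4-\alpha^2(1+2\alpha)^3\big]}{(1+\alpha^2)^2(1+2\alpha)^3}=\sigma_\alpha^2.\qquad\square$$

### An example concerning Assumption $(\mathcal M)$

This example is not used above. It shows that the theorems cannot both hold if $\mathcal B$ is allowed to be arbitrarily small.

Take $p=1$, $x=0$, $\alpha=0$, $K=\frac12\mathbb 1_{[-1,1]}$, and $f$ Lipschitz with $f(0)>0$. Let $Y'$ be standard exponential and independent of $X$. When $y:=-\ln|X|\in(2,\infty)$, replace $Y'$ by $y+\sqrt y$ with probability $e^{-y}y^{-3/4}$, independently of $Y'$. Call the result $Y$. All conditional laws are of Weibull type with coefficient $1$, and $b=0$ at $x=0$. Let $u_n=c_n$ solve $ne^{-2c_n}=c_n$ and let $h=e^{-c_n}$, so that $k_n=c_n$.

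In the window we have $y=c_n+v$ with $v\ge0$. For large $n$, a replaced response satisfies

$$Y/u_n\le2(1+v),\qquad\tfrac12\sqrt{c_n}\le T\le2(1+v)\sqrt{c_n}.$$

Take $R=\frac14$ and any $\bar\alpha,\xi$. Restricting to $1\le E\le2$ shows that $\mathbb E\varphi_n^{s,\beta,r}(T_n^*)$ is bounded away from $0$ on $\mathcal B$. Hence

$$\Phi_n\le Cc_n^{-3/4}c_n^{1/8}\sup_{v\ge0}e^{-v}(1+v)^C=O(c_n^{-5/8}).$$

So every assumption other than (3) holds, including all the rate conditions of GGR.

The number of replaced responses in the window is binomial, with mean of exact order $nh^2c_n^{-3/4}=c_n^{1/4}$. With probability tending to $1$, none of the values they replace exceeds $u_n$. Corollary 1, applied to the sample $(X_i,Y_i')$, then shows that $\zeta_n=O_{\mathbb P}(c_n^{-1/2})$ for the modified sample too.

Since $\psi_\gamma(t)\le1-t/2$ for $\epsilon\le\frac12$, the replaced responses contribute at most $-C^{-1}c_n^{-1/4}$ to $\Psi_n(\theta)$ for $|\theta-1|\le\frac14$, with probability tending to $1$. By (11), applied to $(X_i,Y_i')$ with this $\zeta_n$, the other responses contribute $O_{\mathbb P}(c_n^{-1/2})$ whenever $\theta=1+O_{\mathbb P}(k_n^{-1/2})$. The two contributions cannot cancel, so no sequence of roots is $\sqrt{k_n}$-consistent.
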